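# More Links, Slower Consensus: Tight Worst-Order Bounds for Edge-Activation Gossip in Decentralized Alternating LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized alternating LoRA keeps its frozen factor aligned by gossip. In the model of Wang et al., each link is activated with probability $p$, and the active links average their endpoints in a random order. Their analysis predicts that better connectivity and more reliable links permit shorter switching intervals. We determine how much of this survives when the order is not shuffled.

On graphs with maximum degree $d$ and algebraic connectivity $\lambda_2$, the mean-square gap in the worst case over graphs and orders is $\Theta(p\lambda_2/(1+pd)^2)$. On the complete graph with $m$ clients, the ordinary double loop over client indices attains this worst case. We compute the full spectrum of its expected mixing matrix and show that it halves disagreement in $\Theta(pm+1/(pm))$ rounds. The slowdown also occurs on every regular graph: for most numberings of the clients, the loop needs $\Omega(\min\{pd,\sqrt d\})$ rounds. Consequently, on the complete graph in loop order, the switching interval needed to suppress the worst-case LoRA cross term grows linearly in $p$ once $pm$ is large.

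## I. Introduction

Low-rank adaptation (LoRA) [2] fine-tunes a model through a product $BA$ of two small matrices. When clients average the factors separately, the result differs from their average model by a cross term. Updating one factor at a time removes this term if a server synchronizes the other factor [3]. Wang et al. [1] carry the idea to peer-to-peer networks. Their method, TAD-LoRA, switches the trained factor every $T$ rounds and gossips both factors in every round.

The network enters their analysis through a contraction factor $\rho$. The edge-activation lemma in Appendix A of [1] asserts that
$$1-\rho\ \ge\ c_{\rm mix}\,p\lambda_2,$$
where $c_{\rm mix}$ depends on the maximum degree in an unspecified way. This is the basis for choosing a smaller $T$ when communication is stronger.

The lemma assumes that active links are processed in a fresh random order. Its proof sketch, however, uses a first-order approximation in which the order plays no role. The simplest implementation has no shuffling at all: it loops over pairs $i<j$ and averages each pair whose link is active. We therefore ask: *what is the best form of the lemma that holds for every order, and does stronger communication still help?*

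Our contributions are as follows.

- **A tight worst-order bound.** Every order, even an adaptive one, has mean-square gap at least $\frac25p\lambda_2/(1+pd)^2$. We construct matching examples for every $p$, every $d\ge2$ and every scale of $\lambda_2$.
- **The exact mean dynamics of the double loop.** On the complete graph, the spectral radius of the expected round matrix on the disagreement space is smallest at $p\approx2\pi/m$. It increases strictly beyond that point.
- **A lower bound on every regular graph.** With randomly numbered clients, the loop has expected gap $O(1/(pd))$. On regular expanders its gap is therefore typically within a constant factor of the worst possible.
- **Consequences for TAD-LoRA.** We give a cross-term bound for every order and show that it is tight. We also give a quadratic instance on which the loop's excess loss at the first switch exceeds that of random order by a factor $\Omega((pm)^2)$, for long phases and small steps.

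These results do not contradict the trend that [1] predicts for random order. They show that shuffling is an essential hypothesis, and they measure the cost of dropping it.

## II. Related Work

### A. Decentralized LoRA and Gossip

Dec-LoRA [4] and DeCAF [5] assume a fixed mixing matrix with a given gap. Boyd et al. [6] analyze independently sampled pairwise averages. For deterministic schedules, Liu et al. [7] give conditions under which reordering preserves the spectrum, and Shi et al. [8] characterize finite-time convergence. Mishchenko and Pshenichka [9] observed, for heat exchange, that suitably ordered pairwise equalizations can be almost reversible. Our slow examples exploit the same effect.

### B. Ordered Products of Projections

A pairwise average is an orthogonal projection. At $p=1$, the detectability lemma [10], [11] already gives gap $\Omega(\lambda_2/d^2)$ for every order. Our guarantee adapts its charging argument to random activation. The opposite bound $O(p\lambda_2)$ is an application of Gao's union bound [12], which has also been used to compare Gibbs scans [13].

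Quadratic losses from a fixed order are known for Kaczmarz and SOR iterations [14], coordinate descent [15] and Gibbs sampling, where Gaitonde and Mossel [16] prove a sharp comparison. Those examples are specially chosen systems of projections. Here the projections must be the edge averages of a graph, links fail at random, and one lower bound holds on every regular graph. We know of no earlier matching bounds in this setting.

The quadratic equation in our exact solution is Young's SOR relation [17] with relaxation parameter $2-p$. The underlying process is a persistent random walk like the one analyzed by Diaconis, Holmes and Neal [18].

## III. Motivation and Analysis

**Which contraction factor to use.** Let $W$ be the matrix of one round and $J=\frac1m\mathbf1\mathbf1^\top$. The lemma in [1] is stated with $\mathbb E\|W-J\|_2^2\le\rho^2$. But $W$ fixes the indicator of each component of the activated graph, so $\|W-J\|_2=1$ unless at least $m-1$ links are active. On a fixed graph this forces $1-\rho=O(p^{m-1})$ as $p\to0$, so the literal statement fails for $m\ge3$.

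The consensus argument of [1] needs only $\mathbb E\|Wx\|^2\le\rho^2\|x\|^2$ for each fixed $x\perp\mathbf1$. We use this weaker requirement, which makes our negative results stronger.

**Why the double loop is slow.** Take the complete graph with $p=1$, and place the clients on a line. After two clients average, they hold equal values, so we may exchange their places without changing the values along the line. Client 1 then travels down the line as it meets $2,3,\dots,m$. Client 2 follows, and so on, as in bubble sort.

Every average now takes place between neighbors on the line. A round with $\binom m2$ exchanges thus amounts to fewer than $m$ sweeps of a path, and a path needs about $m^2$ sweeps to mix. Our proofs show that this diffusive behavior survives both link failures and missing edges.

## IV. Methodology

### A. Communication Model

Let $G=(V,E)$ be a connected simple graph with $m\ge2$ vertices, maximum degree $d$, Laplacian $L$ and algebraic connectivity $\lambda_2$. In each round, every edge is activated with probability $p\in(0,1]$, independently of the other edges and of the past. Each active edge is processed once and replaces its endpoint values by their average. The resulting matrix in round $t$ is $W_t$.

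Define
$$\kappa_t=\sup_{x\perp\mathbf1,\ \|x\|=1}\mathbb E\|W_t\cdots W_1x\|^2,\qquad \gamma=1-\kappa_1,\qquad t_\varepsilon=\min\{t:\kappa_t\le\varepsilon\}.$$
We call $\gamma$ the *mean-square gap* and $t_{1/2}$ the *halving time*.

### B. Ordering Rules

An *ordering rule* may depend on the active set, the current values, the past and private randomness. We use four particular rules.

- A **fixed list** processes the active edges in the order of one list of $E$.
- An **alternating list** reverses that list in every second round.
- **Loop order** numbers the clients $1,\dots,m$ and uses the fixed list $(1,2),(1,3),\dots,(1,m),(2,3),\dots,(m-1,m)$, skipping non-edges.
- **Random order** shuffles the active edges afresh in each round, as in [1].

### C. Alternating LoRA with Joint Mixing

Client $i$ has loss $f_i$ and model $\theta_i=\theta_0+B_iA_i$. The objective is $F=\frac1m\sum_if_i$. In each round of TAD-LoRA, every client takes a gradient step of size $\eta$ on the active factor, and then both factors are mixed. Phases last $T$ rounds, and $B$ is trained first.

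As in [1], let $\|\Delta_A\|^2=\frac1m\sum_i\|A_i-\bar A\|_F^2$, and define $\|\Delta_B\|$ likewise. The cross term
$$C=\frac1m\sum_i(B_i-\bar B)(A_i-\bar A)$$
satisfies $\|C\|_F\le\|\Delta_A\|\|\Delta_B\|$.

## V. Convergence Analysis & Switching Interval

All proofs are in the Appendix. Implicit constants are absolute unless stated otherwise. Put
$$\Gamma=\frac{p\lambda_2}{(1+pd)^2}.$$

### A. The Worst Order

**Theorem V.1 (Every order).** For every ordering rule and every $t\ge1$,
$$1-2tp\lambda_2\ \le\ \kappa_t\ \le\ \left(1-\tfrac25\Gamma\right)^t.$$
Random order also satisfies $\gamma\ge\frac1{10}\min\{p,1/d\}\lambda_2$.

**Theorem V.2 (Tightness).** For all integers $2\le d\le N$, there is a $d$-regular graph on $2N$ vertices with
$$\frac{d^3}{2N^2}\le\lambda_2\le\frac{2d^3}{N^2},$$
and a fixed list for which $\gamma\le107\,\Gamma$ for every $p$. The corresponding alternating list satisfies $\kappa_t\ge1-107\,t\Gamma$ for all $t$.

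Thus the mean-square form of the lemma in [1] extends to every order, and the best constant that is uniform in $p$ is $c_{\rm mix}=\Theta(d^{-2})$.

### B. Loop Order on the Complete Graph

Activating the edges of $K_m$ gives the Erdős–Rényi topology used in the experiments of [1]. Let $s_\pm(\varphi)$, with $|s_+|\ge|s_-|$, be the roots of
$$s^2-(2-p)(\cos\varphi)\,s+(1-p)=0.\tag{1}$$

**Theorem V.3 (Exact spectrum).** Consider loop order on $K_m$ with $m\ge3$.

1. The eigenvalues of $\mathbb EW_1$ on $\mathbf1^\perp$ are $(-1)^ks_\pm(\pi k/m)^m$ for $1\le k<m/2$, together with $(1-p)^{m/2}$ if $m$ is even.
2. Let
$$p^\star=\frac{2\sin(\pi/m)}{1+\sin(\pi/m)}.$$
The largest modulus of these eigenvalues equals $(1-p)^{m/2}$ for $p\le p^\star$. It increases strictly on $[p^\star,1]$, up to $\cos^m(\pi/m)$.
3. For all $p$ and all $0<\varepsilon\le1/2$,
$$t_\varepsilon=\Theta\left(\Big(pm+\frac1{pm}\Big)\log\frac1\varepsilon\right).$$

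For ten clients, the largest modulus is about $0.04$ at $p^\star\approx0.47$, and about $0.61$ when no link fails.

### C. Loop Order on Every Regular Graph

The next result uses no structure of the graph beyond regularity.

**Theorem V.4 (Universal slowdown).** There are absolute constants $C_0,c_0>0$ with the following property. Let $G$ be $d$-regular. Number its vertices uniformly at random, once, and use loop order. Then, for all $p$ and $t\ge1$,
$$\mathbb E_{\rm numbering}[1-\kappa_t]\ \le\ C_0\left(\frac t{pd}+\frac{t^2}d\right).$$
For each $p$, the following hold together with probability at least $0.9$ over the numbering:

- the loop has $\gamma\le1/(c_0pd)$;
- the loop has $t_{1/2}\ge c_0\min\{pd,\sqrt d\}$;
- the alternating loop has $t_{1/2}\ge c_0pd$.

**Corollary V.5 (Expanders).** Suppose also that $\lambda_2\ge\alpha d$, and let constants depend on $\alpha>0$. On the event above, the loop has $\gamma=\Theta(\Gamma)$. Moreover,
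$$t_{1/2}=\Theta\big(pd+1/(pd)\big)$$
for the loop when $p\le d^{-1/2}$, and for the alternating loop at every $p$. Random order has $t_{1/2}=\Theta(1+1/(pd))$.

### D. Cross Terms and the Switching Interval

**Corollary V.6 (Cross-term decay).** Condition on the state at the start $t$ of a phase in which $A$ is frozen. Suppose that $\mathbb E\|\Delta_B^{t+\tau}\|^2\le\beta^2$ for $0\le\tau<T$. Then every ordering rule satisfies
$$\frac1T\sum_{\tau=0}^{T-1}\mathbb E\|C^{t+\tau}\|_F\ \le\ \beta\,\|\Delta_A^t\|\min\left\{1,\frac5{T\Gamma}\right\}.$$
For loop order on $K_m$, with any $m\ge3$, $p$ and $T$, this bound is attained up to an absolute constant. The example has constant losses and initially misaligned scalar adapters.

The order also matters when all clients start aligned and have strongly convex losses.

**Corollary V.7 (Loss at the first switch).** Let $G=K_m$ and $pm\ge160$. There are numbers $z_i$ with mean $0$ and mean square $1$ such that the following holds. Take $f_i(\theta)=\frac12(\theta-z_i)^2$, $\theta_0=0$, and initial adapters $A_i=1$, $B_i=0$. For all $0<\eta\le1$ and $T\ge1$, after the first phase,
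$$\frac1m\sum_i\mathbb E\big[F(\theta_i)-\min F\big]=\begin{cases}\Theta\big(\min\{1,\eta T,\eta pm\}^2\big)&\text{in loop order,}\\[2pt] O(\eta^2)&\text{in random order.}\end{cases}$$

This criterion averages over client models, as the experiments of [1] do.

**Discussion.** On regular expanders, the deciding quantity is $pd$, the expected number of exchanges per client and round. When $pd\le1$, all orders perform alike up to constants. When $pd$ is large, further exchanges can be harmful. On $K_m$ in loop order, reducing the worst-case phase-averaged cross term to a small fixed fraction requires $T=\Theta(pm+1/(pm))$. No rule that shortens $T$ as $p$ grows can track this quantity.

## VI. Conclusion

We found the sharp order-independent form of the edge-activation bound behind TAD-LoRA. Its extra factor $(1+pd)^{-2}$ is incurred by the ordinary double loop on complete graphs and, for most numberings, on every regular expander. A topology-aware choice of the switching interval must therefore specify how exchanges are ordered within a round.

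**Future Work.** For the non-alternating loop on a general regular expander with $p>d^{-1/2}$, we determine the one-round gap but not the halving time, which lies between $\Omega(\sqrt d)$ and $O(pd)$ for most numberings. Extending Theorem V.4 to irregular graphs also remains open.

## Appendix: Full Theoretical Analysis

**Roadmap.** Part A collects preliminaries, and Part B proves the bounds for arbitrary orders. Parts C and D construct exact slow modes. Part E treats regular graphs by following a tagged particle. Part F derives the consequences for LoRA.

### A. Notation and Preliminaries

Put $q=p/2$. For an edge $e$, let $S_e$ swap its endpoints and let $P_e=(I-S_e)/2$. Then $P_e$ is an orthogonal projection, averaging along $e$ is $I-P_e$, and $\sum_eP_e=L/2$.

For a fixed list, $M=\mathbb EW_1$ is the ordered product of the matrices $(1-q)I+qS_e$. Write $\|\cdot\|_\perp$ for the operator norm on $\mathbf1^\perp$, which is the same over real and complex vectors. Jensen's inequality gives
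$$\kappa_t\ge\|M^t\|_\perp^2.\tag{2}$$
For the alternating list, the expected products are $M,\ M^\top M,\ MM^\top M,\dots$. Hence
$$\kappa_t\ge\|M\|_\perp^{2t}\ge1-t\big(1-\|M\|_\perp^2\big).\tag{3}$$

**Lemma A.1.** For $0<\varphi\le\pi/2$, the roots of (1) are real exactly when $p\ge(2-p)\sin\varphi$, and in that case they are nonnegative. In all cases,
$$\sqrt{1-p}\le|s_+|<1,\qquad 1-|s_+|\le2\varphi^2/p.$$

*Proof.* The discriminant is $p^2-(2-p)^2\sin^2\varphi$. The roots have nonnegative sum and product $1-p$, so $|s_-|\le\sqrt{1-p}\le|s_+|$. Evaluating (1) at $s=1$ gives
$$(1-s_+)(1-s_-)=(2-p)(1-\cos\varphi)\in(0,\varphi^2].$$
Real roots are therefore below $1$, and non-real roots have modulus $\sqrt{1-p}$. Finally, $|1-s_-|\ge1-\sqrt{1-p}\ge p/2$, so $1-|s_+|\le|1-s_+|\le2\varphi^2/p$. ∎

### B. Arbitrary Orders: Proof of Theorem V.1

**Contraction.** Fix an input $x\perp\mathbf1$, an active set $E'$ and any order. Let $\delta_f$ be the absolute difference across the edge $f$ just before it is processed. Processing $f$ moves each endpoint by $\delta_f/2$, and
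$$D:=\|x\|^2-\|Wx\|^2=\tfrac12\sum_{f\in E'}\delta_f^2.$$

Let $k_a$ be the active degree of vertex $a$, and let $R_a=\sum_{f\ni a}\delta_f^2$. All sums here run over active edges. For $ab\in E'$, the triangle inequality gives
$$|x_a-x_b|\le\tfrac12\sum_{f\ni a}\delta_f+\tfrac12\sum_{f\ni b}\delta_f\le\tfrac12\big(\sqrt{k_aR_a}+\sqrt{k_bR_b}\big).$$
By Cauchy–Schwarz,
$$\frac{(x_a-x_b)^2}{k_a^2+k_b^2}\le\frac14\left(\frac{R_a}{k_a}+\frac{R_b}{k_b}\right).$$
Summing over active edges gives
$$\sum_{ab\in E'}\frac{(x_a-x_b)^2}{k_a^2+k_b^2}\le\frac14\sum_aR_a=D.\tag{4}$$

The left side does not depend on the order. Given that $ab$ is active, $k_a-1$ is binomial with mean at most $pd$. Thus
$$\mathbb E[k_a^2\mid ab\in E']\le(1+pd)^2+pd\le\tfrac54(1+pd)^2.$$
Jensen's inequality in (4) now yields
$$\mathbb ED\ge\frac{2p\,x^\top Lx}{5(1+pd)^2}\ge\tfrac25\Gamma\|x\|^2.$$
Conditioning on the past and iterating proves the upper bound on $\kappa_t$. Since (4) holds pathwise for each coordinate, the bound also applies to matrix-valued states.

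**Speed limit.** We include the short proof of Gao's bound [12]. Let $x$ be a unit eigenvector for $\lambda_2$. Let $P_1,\dots,P_n$ be the projections processed in $t$ rounds, and put $x_0=x$ and $x_j=(I-P_j)x_{j-1}$. Then $D:=1-\|x_n\|^2=\sum_j\|P_jx_{j-1}\|^2$ satisfies
$$D\le2\langle x,x-x_n\rangle=2\sum_j\langle P_jx,P_jx_{j-1}\rangle\le2\Big(D\sum_j\|P_jx\|^2\Big)^{1/2}.$$
Hence $\mathbb ED\le4\,\mathbb E\sum_j\|P_jx\|^2=2tp\lambda_2$.

**Random order.** Give the edges independent uniform times in $[0,1]$, and process those with time at most $p$ in increasing order. This realizes random order. Its initial segment is a round with activation probability $p'=\min\{p,1/d\}$, and later averages cannot increase the norm. The contraction bound at $p'$ gives $\gamma\ge p'\lambda_2/10$. ∎

### C. Matching Examples: Proof of Theorem V.2

Take vertices $u_j,v_j$ for $j\in\mathbb Z_N$, and edges $u_jv_{j+\ell}$ for $0\le\ell<d$. Each $\ell$ defines a perfect matching. List the matchings in increasing order of $\ell$.

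**Algebraic connectivity.** By Fourier diagonalization, the Laplacian eigenvalues are $0$, $2d$ and $d\pm|h(\varphi)|$, where $\varphi=\pi k/N$, $1\le k\le N/2$, and
$$h(\varphi)=\sum_{\ell=0}^{d-1}\cos\big((2\ell-d+1)\varphi\big)=\frac{\sin d\varphi}{\sin\varphi}.$$

If $d\varphi\ge\pi$, then $|h|\le\pi/(2\varphi)\le d/2$, so $d-|h|\ge d^3/(2N^2)$.

If $d\varphi<\pi$, then $h>0$. We use $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$, together with
$$\sum_\ell(2\ell-d+1)^2=(d^3-d)/3\ge d^3/4.$$
This again gives $d-|h|\ge d^3/(2N^2)$.

For the upper bound, $k=1$ and $1-\cos y\le y^2/2$ give $\lambda_2\le\pi^2d^3/(6N^2)\le2d^3/N^2$.

**A slow vector.** Put $\varphi=\pi/N$. Suppose that before matching $\ell$, the expected values are $a_\ell e^{\mathrm i\varphi(2j+\ell)}$ at $u_j$ and $b_\ell e^{\mathrm i\varphi(2j-\ell)}$ at $v_j$. Such vectors are orthogonal to $\mathbf1$. Matched vertices carry the same exponential, so this form is preserved, with
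$$\binom{a_{\ell+1}}{b_{\ell+1}}=\begin{pmatrix}e^{-\mathrm i\varphi}&0\\0&e^{\mathrm i\varphi}\end{pmatrix}\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix}\binom{a_\ell}{b_\ell}.$$
This matrix has characteristic equation (1). Starting from its eigenvector for $s_+$ gives $\|M\|_\perp\ge|s_+|^d$. By Lemma A.1,
$$1-\|M\|_\perp^2\le\frac{4\pi^2d}{pN^2}\le\frac{8\pi^2p\lambda_2}{(pd)^2}.$$
Combine this with (2), (3) and the speed limit of Theorem V.1. Both claims follow because, for $y>0$,
$$\min\{2,8\pi^2/y^2\}\le\frac{2(1+2\pi)^2}{(1+y)^2}\le\frac{107}{(1+y)^2}.\qquad∎$$

### D. The Complete Graph: Proof of Theorem V.3

**Eigenvectors.** Let $\varphi=\pi k/m$ with $1\le k\le m/2$, and let $s\ne0$ solve (1). Define
$$b=\frac{1/s-\cos\varphi}{\sin\varphi},\qquad r(n)=\cos n\varphi+b\sin n\varphi.$$
By definition, $s(\cos\varphi+b\sin\varphi)=1$. Equation (1) is equivalent to $s(b\cos\varphi-\sin\varphi)=(1-p)b$. Hence, for every integer $n$,
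$$s\,r(n+1)=\cos n\varphi+(1-p)b\sin n\varphi=(1-q)r(n)+q\,r(-n).$$
The array $w(i,j)=s^{i+j}r(j-i)$ therefore satisfies
$$w(i,j+1)=(1-q)\,w(i,j)+q\,w(j,i).\tag{5}$$
In particular, $w(i,i+1)=w(i,i)$.

In loop order, each client meets its partners in increasing order. Start from $x_i=w(i,1)$. By (5) and induction over the pairs, client $i$ has expected value $w(i,j)$ just before its turn with $j$. It ends the round at $w(i,m+1)$. Since $r(n+m)=(-1)^kr(n)$,
$$Mx=(-1)^ks^mx.$$
The vector is nonzero because $x_1=s^2$, and it is real when $s$ is real. It is orthogonal to $\mathbf1$ because $\mathbf1^\top M=\mathbf1^\top$ and $|s|<1$. For $k=m/2$ and $p<1$, we have $s^2=-(1-p)$, and the eigenvalue is $(1-p)^{m/2}$.

**Completeness.** For $k<m/2$, as $p\uparrow1$,
$$s_+\to\cos(\pi k/m),\qquad s_-/(1-p)\to1/\cos(\pi k/m).$$
For $p<1$ close to $1$, the $m-1$ listed numbers thus have distinct moduli, so they form the whole spectrum on $\mathbf1^\perp$. The monic polynomial with these roots is symmetric in each pair $s_\pm$, so its coefficients are polynomials in $p$. The same is true of the characteristic polynomial of $M$ on $\mathbf1^\perp$. The two agree on an interval, and hence for every $p$. This proves part 1.

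**Dependence on $p$.** The modulus $|s_+(\varphi)|$ is nondecreasing in $\cos\varphi\ge0$ and is at least $\sqrt{1-p}$. So the largest eigenvalue modulus is $|s|^m$, with $s=s_+(\pi/m)$.

For $p\le p^\star$, the discriminant is nonpositive and $|s|=\sqrt{1-p}$. For $p>p^\star$, differentiating (1) gives
$$\frac{ds}{dp}=\frac{1-s\cos(\pi/m)}{s_+-s_-}>0.$$
At $p=1$, we have $s=\cos(\pi/m)$. This proves part 2.

**Number of rounds.** Part 2 gives $|s|\ge\sqrt{1-p^\star}\ge2-\sqrt3>1/4$. By Lemma A.1,
$$-\log|s|\le4(1-|s|)\le4\min\{p,\ 2\pi^2/(pm^2)\}.$$
By (2), $\kappa_t\ge|s|^{2mt}$, which gives the lower bound in part 3. The upper bound is Theorem V.1 with $d=m-1$ and $\lambda_2=m$. ∎

### E. Regular Graphs: Proofs of Theorem V.4 and Corollary V.5

Let $\pi(i)$ be the vertex that receives label $i$. We prove
$$\mathbb E_\pi\big[1-\|M^t\|_\perp^2\big]\le C_0\left(\frac t{pd}+\frac{t^2}d\right).\tag{6}$$
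If $m<100$ or $pd<1$, this is trivial for $C_0\ge100$. So assume $m\ge100$ and $pd\ge1$.

**Step 1: A tagged particle.** A *slot* $(k;i,j)$ consists of a round $k\in\mathbb Z$ and labels $i<j$. Call it *live* if $\pi(i)\pi(j)\in E$. Give every slot an independent coin with success probability $q$.

Place one particle on each label. At each live slot whose coin succeeds, swap the two particles. Given $\pi$, a particle moves from $i$ to $j$ in one round with probability $M_{ji}$.

Tag one particle uniformly at random, independently of $\pi$ and the coins. Let $X_k$ be its label at the start of round $k$. For a nonconstant function $g$ on labels, let $x$ be $g$ centered and scaled to a unit vector. Then
$$\langle x,M^tx\rangle=1-\frac{\mathbb E[(g(X_t)-g(X_0))^2\mid\pi]}{2\operatorname{Var}g},$$
where the variance is over a uniform label. Since $\|M^tx\|^2\ge2\langle x,M^tx\rangle-1$,
$$1-\|M^t\|_\perp^2\le\frac{\mathbb E[(g(X_t)-g(X_0))^2\mid\pi]}{\operatorname{Var}g}.\tag{7}$$

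Write $|y|_m$ for the distance from $y$ to $m\mathbb Z$, and take
$$g(y)=\max\{|y|_m/m-1/4,\ 0\}.$$
This function is even, $m$-periodic and $1/m$-Lipschitz. It vanishes on at least $0.49m$ labels and is at least $1/8$ on at least $0.24m$ labels. Hence $\operatorname{Var}g$ is bounded below by an absolute constant.

**Step 2: A change of clock.** Assign time $km+i+j$ to the slot $(k;i,j)$. Every label meets its slots in increasing time. Particle trajectories depend only on the order at each label, so we may process the slots by time. At time $\tau$, label $i$ is paired with $\tau-i\bmod m$, and it is idle if this is $i$ itself.

Let $Z_\tau$ be the tagged particle's label after time $\tau$. Each label holds exactly one particle, so for every fixed $\tau$,
$$Z_\tau\text{ is uniform and independent of }\pi\text{ and the coins.}\tag{8}$$
Let $I_\tau$ indicate that the particle has a live slot at time $\tau$, and let $H_\tau$ indicate that it is swapped. By (8), $\mathbb EI_\tau\le d/(m-1)$.

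Put $\psi_\tau=\tau-2Z_\tau$. Then $\psi_\tau\equiv(-1)^{H_\tau}(\psi_{\tau-1}+1)\pmod m$. Define
$$\sigma_\tau=(-1)^{H_1+\dots+H_\tau},\qquad Y_\tau=\psi_0+\sum_{h=1}^\tau\sigma_{h-1}.$$
By induction, $Y_\tau\equiv\sigma_\tau\psi_\tau\pmod m$.

After time $km+i$, label $i$ has finished round $k-1$ and has not begun round $k$. At $\tau=km+X_k$, we therefore have $Z_\tau=X_k$ and $\psi_\tau\equiv-X_k$. Thus, for $k\ge0$,
$$g(X_k)=g(Y_{km+X_k}).\tag{9}$$

It remains to control $Y$ up to time $n=(t+1)m$. Write
$$\frac{Y_\tau-Y_0}m=\frac{U_\tau+V_\tau}d,\qquad U_\tau=\sum_{h=1}^\tau\sigma_{h-1}I_h,\qquad V_\tau=\sum_{h=1}^\tau\sigma_{h-1}\Big(\frac dm-I_h\Big).$$

**Step 3: Fluctuations from the coins.** Since $\sigma_{h-1}H_h=(\sigma_{h-1}-\sigma_h)/2$,
$$qU_\tau=\frac{\sigma_0-\sigma_\tau}2-\sum_{h=1}^\tau\sigma_{h-1}(H_h-qI_h).$$
Given $\pi$, $Z_0$ and the coins before time $h$, the variable $H_h$ is Bernoulli with mean $qI_h$. The last sum is therefore a martingale, with second moment at most $nqd/(m-1)$ at time $n$. Doob's inequality and $pd\ge1$ give
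$$\frac1d\Big\|\max_{\tau\le n}|U_\tau|\Big\|_{L^2}\le\frac{1+2\sqrt{nqd/(m-1)}}{qd}=O\left(\sqrt{\frac t{pd}}\right).\tag{10}$$

**Step 4: Discrepancy of a neighborhood.** For a vertex $v$, let
$$D_k(v)=\#\{i\le k:\pi(i)\text{ is adjacent to }v\}-kd/m,\qquad K(v)=\max_{0\le k\le m}|D_k(v)|.$$
The sequence $D_k(v)/(m-k)$, $k<m$, is a martingale. The hypergeometric variance formula gives $\mathbb ED_k(v)^2\le d/4$. By Doob's inequality,
$$\mathbb E\max_{k\le m/2}D_k(v)^2\le16\cdot d/4=4d.$$
Reversing the labels handles $k\ge m/2$, so $\mathbb EK(v)^2\le8d$. By (8), $\pi(Z_\tau)$ is uniform given $\pi$. Hence
$$\mathbb EK(\pi(Z_\tau))^2\le8d.\tag{11}$$
Since $D_0=D_m=0$, the number of neighbors of $v$ in any cyclic arc of $k$ labels differs from $kd/m$ by at most $2K(v)$.

**Step 5: Fluctuations from the numbering.** Let $\ell=\lfloor m/10\rfloor$. Cover $[0,n]$ by $O(t)$ windows $[\tau_0,\tau_0+\ell]$, with $\tau_0$ a multiple of $\ell$. Call a window *fresh* if $|Y_{\tau_0}|_m>\ell$. This event depends only on $Z_{\tau_0}$. We claim that
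$$\Big\|\mathbf1_{\rm fresh}\max_{h\le\ell}|V_{\tau_0+h}-V_{\tau_0}|\Big\|_{L^2}\le4\sqrt d.\tag{12}$$

Condition only on $Z_{\tau_0}=i$, for a value $i$ that makes the window fresh. By (8), this does not change the law of $\pi$ and the coins. Put $j=\tau_0-i\bmod m$. Freshness makes the cyclic arcs $\{i,\dots,i+\ell\}$ and $\{j,\dots,j+\ell\}$ disjoint.

Reveal $\pi(i)$ and $\pi(j)$. At each later step, reveal the vertex at the particle's partner label and whether the particle is swapped. Let $\mathcal G_h$ be the information available after $h$ steps.

By induction, the revealed labels form two arcs $\{i,\dots,i+a\}$ and $\{j,\dots,j+b\}$ with $a+b=h$, and the particle is at $i+a$ or $j+b$. Its next partner is $j+b+1$ or $i+a+1$, respectively. For $h<\ell$ this label is unrevealed, so its vertex is uniform among the $m-h-2$ unrevealed vertices.

Let $v=\pi(Z_{\tau_0+h})$, and let $N_h$ count the revealed neighbors of $v$. Step 4, applied to the two arcs, gives
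$$\left|\mathbb E[I_{\tau_0+h+1}\mid\mathcal G_h]-\frac dm\right|=\frac{|(h+2)d/m-N_h|}{m-h-2}\le\frac{8K(v)}m.$$

Multiplying the increments of $V$ by the common sign $\sigma_{\tau_0}$ does not affect (12), and $\sigma_{\tau_0}\sigma_{\tau_0+h}$ is $\mathcal G_h$-measurable. On fresh windows we can therefore split the sum into a predictable part and a martingale.

- By (11) and Minkowski's inequality, the maximum of the predictable part has $L^2$ norm at most $8\ell\sqrt{8d}/m\le3\sqrt d$.
- The martingale has second moment at most $\sum_h\mathbb EI_{\tau_0+h}\le\ell d/(m-1)\le d/9$. By Doob's inequality, its maximum has $L^2$ norm at most $\sqrt d$.

This proves (12).

**Step 6: Only fresh windows matter.** By (9), $g(X_0)$ and $g(X_t)$ are the values of $g(Y_\tau)$ at the two ends of an interval inside $[0,n]$. Suppose they differ. If $g(Y_\tau)>0$ throughout, keep the whole interval. Otherwise, keep the part running from the end with the larger value to the nearest zero of $g(Y_\tau)$.

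In both cases we obtain an interval $[\tau_1,\tau_2]$ on which $|Y_\tau|_m\ge m/4-1$, and
$$|g(X_t)-g(X_0)|\le|Y_{\tau_2}-Y_{\tau_1}|/m.$$
Every window meeting this interval is fresh, because $Y$ has unit steps and $m/4-1-\ell>\ell$. Therefore
$$|g(X_t)-g(X_0)|\le\frac2d\left(\max_{\tau\le n}|U_\tau|+\sum_{\text{fresh windows}}\ \max_{h\le\ell}|V_{\tau_0+h}-V_{\tau_0}|\right).$$
By (10) and (12), the right side has $L^2$ norm $O\big(\sqrt{t/(pd)}+t/\sqrt d\big)$. Substituting into (7) proves (6). The expectation bound in the theorem then follows from (2).

**Step 7: The probability statements.** Apply (6) with $t=1$. By Markov's inequality, $1-\|M\|_\perp^2\le40C_0/(pd)$ with probability at least $0.95$. By (2) and (3), this gives the first and third statements for small enough $c_0$.

For the second statement, put $t=\lfloor c_0\min\{pd,\sqrt d\}\rfloor$. If $t=0$, there is nothing to prove. Otherwise,
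$$\Pr(\kappa_t\le1/2)\le2C_0(c_0+c_0^2)\le0.05$$
for small enough $c_0$. Since $\kappa_t$ is nonincreasing in $t$, the statement follows. ∎

**Proof of Corollary V.5.** We have $\alpha d\le\lambda_2\le2d$, so $\Gamma=\Theta(\min\{pd,1/(pd)\})$. For every order, Theorem V.1 gives $\gamma=\Omega(\Gamma)$ and $t_{1/2}=O(1/\Gamma)$. The matching bounds come from Theorem V.1 when $pd\le1$, and from Theorem V.4 when $pd\ge1$.

For random order, the rounds are independent and identically distributed, so $\kappa_t\le(1-\gamma)^t$. Theorem V.1 then gives both bounds on its halving time. ∎

### F. Consequences for LoRA

**Proof of Corollary V.6.** The frozen factor changes only by gossip. Theorem V.1 and Cauchy–Schwarz give
$$\mathbb E\|C^{t+\tau}\|_F\le\beta\|\Delta_A^t\|\left(1-\tfrac25\Gamma\right)^{\tau/2}.$$
The geometric factors sum to at most $\min\{T,5/\Gamma\}$, which proves the upper bound.

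For tightness, take constant losses and $A_i^0=B_i^0=x_i$, with $x\perp\mathbf1$. Then $C^\tau=\|W_\tau\cdots W_1x\|^2/m$, and we may take $\beta=\|\Delta_B^0\|=\|\Delta_A^0\|$.

Consider the eigenvector from Part D with $k=1$ and $s=s_+(\pi/m)$. Its real or imaginary part is a nonzero real vector $x$ satisfying
$$\sum_{\tau<T}\|M^\tau x\|^2\ge\|x\|^2\sum_{\tau<T}|s|^{2m\tau}.$$
By Lemma A.1, $|s|^{2m\tau}\ge1-a\tau$, where $a=\min\{pm,4\pi^2/(pm)\}=\Theta(\Gamma)$. At least $\min\{T,1/(2a)\}$ terms of the last sum are therefore at least $1/2$. Jensen's inequality completes the proof. ∎

**Proof of Corollary V.7.** Take $k=2$ in Part D. Since $pm\ge160>16\pi^2$, Lemma A.1 shows that $s_+(2\pi/m)$ is real and that
$$\mu:=s_+(2\pi/m)^m\ge1-\frac{8\pi^2}{pm}\ge\frac12.$$
Let $z$ be the corresponding real eigenvector, scaled so that $\|z\|^2=m$. It is orthogonal to $\mathbf1$, so $F(\theta)-\min F=\theta^2/2$.

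Throughout the first phase, $A_i=1$. The vector $y_t$ of the clients' $B$ factors satisfies
$$y_{t+1}=W_{t+1}\big((1-\eta)y_t+\eta z\big),\qquad y_0=0,$$
and stays orthogonal to $\mathbf1$. The quantity in the corollary is $b_T^2/2$, where $b_t^2=\mathbb E\|y_t\|^2/m$.

For either order, $b_{t+1}\le\sqrt{1-\gamma}\,\big((1-\eta)b_t+\eta\big)$. Hence
$$b_T\le\min\{1,\ \eta T,\ 2\eta/\gamma\}.$$
Theorem V.1 gives $\gamma\ge1/(10pm)$ in loop order and $\gamma\ge1/10$ in random order. This proves both upper bounds.

In loop order,
$$\mathbb Ey_T=\eta\mu\sum_{\tau<T}\big((1-\eta)\mu\big)^\tau z.$$
With $a=\eta+8\pi^2/(pm)$, the $\tau$-th term of the sum is at least $1-a\tau$. Jensen's inequality gives
$$b_T\ge\frac\eta4\min\left\{T,\frac1{2a}\right\}=\Omega\big(\min\{1,\eta T,\eta pm\}\big).\qquad∎$$
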